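# Lower Bounds Beyond the Cut-Set Bound for Linear Multi-access Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-access coded caching, each of $K$ users reads $r$ of $C$ caches, and each cache holds $M$ of the $N\ge K$ files. Let $s=N/M$. The scheme of Muralidhar, Katyal and Rajan has rate at most $s^r$ on every topology with distinct access sets, while the cut-set bound on a sparse topology can be nearly linear in $s$. We show that the optimal rate of linear schemes, with arbitrary coded placement and subpacketization, can lie at the upper end of this range. Let $r=2$, $s\ge4$ and $0<\varepsilon\le 2/3$. On every topology with $K>2^{30}sC^{2-\varepsilon}$, every linear scheme over any field has rate at least $2^{-39}s^{2-2\varepsilon}$. For large $C$, random topologies meet this condition while having cut-set bound at most $5s/\varepsilon$. For every $r\ge2$, prime $p$ and sufficiently large $s$, we also construct a topology with cut-set bound $O(s\log^{r+3}s)$ on which every linear scheme in characteristic $p$ has rate $\Omega(s^r/\log^{4r}s)$. Up to logarithmic factors, this is the largest possible gap. Nonlinear schemes are not covered.

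## I. Introduction

Coded caching [1] reduces the load on a broadcast link by designing the cache contents and the transmissions together. In its multi-access version [2], a user reads several caches and a cache serves several users. The association between users and caches is called the topology.

Muralidhar, Katyal and Rajan [3] place one user on every $r$-subset of the caches. This supports $\binom Cr$ users at a rate bounded independently of $C$. For fixed $r$ and large $C$, that rate is of order $s^r$, where $s=N/M$. Dedicated caches need only order $s$.

The cut-set bound explains the difference: any $s/2$ caches are the only side information of about $s^r$ users. It also suggests a remedy. If only a random fraction $C^{-\varepsilon}$ of the users is kept, no small set of caches is overloaded, and the cut-set bound falls to order $s$. One might therefore hope to serve almost $C^r$ users at the rate of a dedicated network.

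This paper shows that, for linear schemes and $r=2$, no topology realizes this hope. For every $r$, it shows that the cut-set bound can miss almost the whole factor $s^{r-1}$ for linear schemes in a given characteristic.

### A. Known schemes and bounds in multi-access

*1) Muralidhar-Katyal-Rajan (MKR) scheme [3]:* This scheme works whenever different users have different access sets. With $t=\lfloor C/s\rfloor$, its rate is
$$R_{\rm MKR}=\binom{C}{t+r}\Big/\binom Ct\le\Big(\frac{C}{t+1}\Big)^r\le s^r. \tag{1}$$
For $r=1$ it is the Maddah-Ali-Niesen (MAN) scheme, which is within a factor 12 of the cut-set bound [1].

*2) Brunero-Elia bound [4]:* When all $\binom Cr$ users are present, the MKR scheme is optimal under uncoded placement. The same work bounds the average rate over ensembles of topologies, and asks whether other topologies give higher gains.

*3) Namboodiri-Rajan scheme and bound [5]:* Coded placement improves on the MKR scheme. For $r=2$, with all users present, the improved rate is within a factor 21 of the optimum.

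*4) Design-based schemes [6], [7]:* Cross resolvable designs, $t$-designs and group divisible designs give schemes for other topologies, with a flexible number of users.

*5) Arbitrary topologies [8]:* Yang, Wan, Cheng, Yi, Qiu and Caire fix the MAN placement and design the delivery by graph coloring. They compare it with the acyclic index coding bound, and report a gap of at most 1.1% in simulations with 10 caches and up to 20 users.

### B. Our Contributions

We assume $N\ge K$ and consider linear schemes. The placement may depend on the topology and may code across files, and the subpacketization is unrestricted.

- Theorem 1 gives a converse for **every topology with $r=2$ and every field**. If $s\ge4$, $0<\varepsilon\le2/3$ and $K>2^{30}sC^{2-\varepsilon}$, then $R\ge2^{-39}s^{2-2\varepsilon}$.
- Corollary 1 takes $\varepsilon=1/\log s$. On all such topologies the MKR scheme is within an absolute constant of the best linear scheme, although the cut-set bound can be $O(s\log s)$.
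- Theorem 2 treats **every access degree $r\ge2$**, in a given positive characteristic and for large $s$. It gives topologies whose cut-set bound is $s^{1+o(1)}$ and whose optimal linear rate is $s^{r-o(1)}$.

The method is to tensor a hypothetical scheme with a family of subspaces indexed by the caches. For Theorem 1, the family is built from the scheme itself by a density increment argument. For Theorem 2, it comes from polynomials.

Several ingredients have precedents. Tensoring with a fixed matroid is a known way to derive linear rank inequalities [9]. Lemma 4 uses the regularization argument of Erdős and Simonovits [10]. Theorem 2 combines dimension counting for polynomials, as in [11], with random algebraic constructions, as in [12]. Lemma 6 bounds a finite-degree closure in the sense of [13]. Polynomial gaps for linear codes are known in index coding [14], where the side information is prescribed. Here the designer chooses the side information.

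*Notations:* $[n]=\{1,\dots,n\}$, and logarithms are to base 2. For a set $S$ of caches, $e(S)$ is the number of users all of whose caches lie in $S$. For real $j$, $e(j)=\max_{|S|\le j}e(S)$.

## II. The Proposed Bounds

A topology consists of a set $\mathcal C$ of $C$ caches and $K$ distinct $r$-subsets $U\subset\mathcal C$, called users. The server has $N\ge K$ files. Each cache has size $M$ files, and $s=N/M\ge2r$.

In a *linear scheme* over a field $\mathbb F$, each file has $F$ symbols, and all stored and transmitted symbols are linear forms in the library. We identify each collection of forms with its span. The library is then $\mathcal W=W_1\oplus\dots\oplus W_N$, with $\dim W_n=F$. Cache $c$ holds a subspace $Z_c$ of dimension at most $MF$. The scheme has rate $R$ if, for every demand vector $(d_U)$, there is a subspace $X$ of dimension at most $RF$ such that
$$W_{d_U}\subseteq X+\sum_{c\in U}Z_c\qquad\text{for every user }U. \tag{2}$$

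Extending the field preserves dimensions and inclusions, so we take $\mathbb F$ algebraically closed. A scheme remains valid when users are deleted. Letting one user request all the files in turn gives $NR+rM\ge N$, so $R\ge1/2$.

The cut-set bound is
$$R_{\rm cut}=\max_{S\subseteq\mathcal C,\ \ell\in\mathbb N}\frac{\min\{N,\ell\,e(S)\}-|S|M}{\ell}\le e(s). \tag{3}$$
The inequality holds because sets with $|S|\ge s$ contribute nothing positive.

### A. Merged files and arrangements

**Lemma 1.** *Let $\nu\in[N]$. A linear scheme of rate $R$ gives a linear scheme on the same topology with $\nu$ files of a common dimension $w$, caches of dimension at most $2\nu w/s$, and transmissions of dimension at most $Rw$.*

*Proof.* Put $T=\lfloor N/\nu\rfloor$, so that $N\le2\nu T$. Form $\nu$ groups of $T$ files and take the quotient by the remaining files. Each group is a new file of dimension $w=TF$. A demand for new files is served by $T$ original transmissions. Each cache has dimension at most $NF/s\le2\nu w/s$. ∎

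An *arrangement* $\alpha$ assigns to each cache $c$ a subspace $\alpha_c$ of a finite-dimensional $\mathbb F$-space $A$. For a user $U$ and a set $S$ of caches, write
$$\alpha_U=\bigcap_{c\in U}\alpha_c,\qquad \alpha[S]=\sum_{U\subseteq S}\alpha_U,\qquad \|\alpha\|_S=\sum_{c\in S}\dim\alpha_c .$$
The middle sum is over users. When $A=\mathbb F$, an arrangement is simply a set of caches, as in the cut-set bound.

### B. Two caches per user

Let $r=2$, so that the users are the edges of a graph on the caches. Suppose first that this graph is bipartite, with sides $\mathcal A$ and $\mathcal B$.

For $0<x\le1$, let $S_x$ contain each cache independently with probability $x$. Call $(\alpha,x,h)$, with $h>0$, a *spanning triple* if
$$\Pr\{\dim\alpha[S_x]\ge h\}\ge\tfrac12 .$$
Its *potential* is
$$J=\frac{x^2\,\|\alpha\|_{\mathcal A}\,\|\alpha\|_{\mathcal B}}{h^2}.$$

The union of $L$ independent copies of $S_x$ is a sample of density at most $Lx$, and $\alpha[S]$ increases with $S$. Hence, for integers $L\le 1/x$,
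$$\Pr\{\dim\alpha[S_x]\ge h\}\ge\pi\ \Longrightarrow\ \Pr\{\dim\alpha[S_{Lx}]\ge h\}\ge1-(1-\pi)^L. \tag{4}$$

**Lemma 2.** *Every spanning triple has $J\ge1/4$.*

*Proof.* We have $\alpha[S]\subseteq\sum_{a\in S\cap\mathcal A}\alpha_a$. Therefore
$$h/2\le\mathbb E\dim\alpha[S_x]\le x\|\alpha\|_{\mathcal A}.$$
The same holds for $\mathcal B$. Multiply the two inequalities. ∎

The next lemma is the main step. It shows that a scheme of rate much smaller than $s^2$ can be used to lower the potential.

**Lemma 3.** *Let $k\le s$ be a positive integer with $k^2\le N$, and suppose there is a linear scheme of rate $R\le k^2/8$. If $(\alpha,x,h)$ is a spanning triple with potential $J$ and $4kx\le1$, then there is a spanning triple $(\alpha^*,4kx,h^*)$ with potential*
$$J^*\le 2^{15}\,\frac ks\,J .$$

*Proof.* Rounding $h$ up keeps the triple spanning and does not increase $J$, so let $h$ be an integer. Since $\mathbb F$ is infinite, a generic linear map $A\to\mathbb F^h$ is surjective on each of the finitely many spaces $\alpha[S]$ of dimension at least $h$. Replace every $\alpha_c$ by its image. This does not increase $J$, and the image of an intersection lies in the intersection of the images. We may thus assume
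$$\dim A=h,\qquad\Pr\{\alpha[S_x]=A\}\ge\tfrac12.$$

*Choice of demands.* Apply Lemma 1 with $\nu=k^2$. Denote the new files by $W_{ij}$, for $i,j\in[k]$, and their direct sum by $\mathcal W$.

Give each cache an independent uniform color $\varphi(c)\in[k]$. Independently, let $S$ be distributed as $S_{kx}$. The set
$$S^{ij}=\{a\in S\cap\mathcal A:\varphi(a)=i\}\cup\{b\in S\cap\mathcal B:\varphi(b)=j\}$$
is distributed as $S_x$. So the fraction of pairs $(i,j)$ with $\alpha[S^{ij}]=A$ has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$.

Fix a coloring $\varphi$ for which this last event, denoted $\mathcal E$, has probability at least $1/3$ over $S$. Let user $\{a,b\}$ demand $W_{\varphi(a)\varphi(b)}$, and let $X$ be the transmission for these demands. A bar will denote the image in $\mathcal W/X$.

On $\mathcal E$, the space
$$\sum_{\{a,b\}\subseteq S}W_{\varphi(a)\varphi(b)}\otimes\alpha_{\{a,b\}}=\bigoplus_{i,j}W_{ij}\otimes\alpha[S^{ij}]$$
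has dimension at least $k^2wh/4$. Since $\dim(X\otimes A)\le k^2wh/8$, on $\mathcal E$ we have
$$\dim\sum_{\{a,b\}\subseteq S}\overline W_{\varphi(a)\varphi(b)}\otimes\alpha_{\{a,b\}}\ \ge\ k^2wh/8. \tag{5}$$

*Two new arrangements.* Put $V_a=\sum_jW_{\varphi(a)j}$ for $a\in\mathcal A$, and $V_b=\sum_iW_{i\varphi(b)}$ for $b\in\mathcal B$. Thus $V_c$ contains every file demanded by a user of cache $c$. In $(\mathcal W/X)\otimes A$, define
$$Y_c=\overline Z_c\otimes\alpha_c,\qquad P_c=(\overline V_c+\overline Z_c)\otimes\alpha_c .$$
Lemma 1 and $k\le s$ give
$$\dim Y_c\le\frac{2k^2w}{s}\dim\alpha_c,\qquad \dim P_c\le3kw\dim\alpha_c. \tag{6}$$
Let $\alpha'$ use the spaces $Y_a$ on $\mathcal A$ and $P_b$ on $\mathcal B$. Let $\alpha''$ use $P_a$ on $\mathcal A$ and $Y_b$ on $\mathcal B$.

Consider a user $U=\{a,b\}$ and a vector $u\in\overline W_{\varphi(a)\varphi(b)}\otimes\alpha_U$. By (2), we can write
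$$u=y_a+y_b,\qquad y_a\in\overline Z_a\otimes\alpha_U\subseteq Y_a,\qquad y_b\in\overline Z_b\otimes\alpha_U\subseteq Y_b .$$
The vector $u$ lies in both $P_a$ and $P_b$. Hence $y_a=u-y_b\in P_b$ and $y_b=u-y_a\in P_a$. This proves
$$\overline W_{\varphi(a)\varphi(b)}\otimes\alpha_U\subseteq(Y_a\cap P_b)+(P_a\cap Y_b)=\alpha'_U+\alpha''_U. \tag{7}$$

*The new potential.* Put $h^*=k^2wh/16$. By (5) and (7), on $\mathcal E$ at least one of $\alpha'[S]$ and $\alpha''[S]$ has dimension at least $h^*$. So a fixed choice $\alpha^*\in\{\alpha',\alpha''\}$ has this property with probability at least $1/6$. Since $(5/6)^4<1/2$, (4) shows that $(\alpha^*,4kx,h^*)$ is spanning. Finally, (6) gives
$$\frac{J^*}{J}\le(4k)^2\cdot\frac{(2k^2w/s)(3kw)}{(k^2w/16)^2}=24576\,\frac ks\le2^{15}\frac ks .\qquad∎$$

We next find a starting triple in an arbitrary graph. For $4/3\le\gamma<2$, put
$$\omega=\frac{4-2\gamma}{\gamma}\in(0,1].$$

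**Lemma 4.** *If $r=2$ and $K>2^{30}C^\gamma$, then some bipartite subgraph of the topology has a spanning triple with $Jx^\omega\le2^{43}C^\gamma/K$.*

*Proof.* Choose a nonempty set $S$ maximizing $e(S)/|S|^\gamma$. Put $n=|S|$ and $K_0=e(S)$. Then
$$K_0\ge K_0/n^\gamma\ge K/C^\gamma>2^{30}.$$

In the graph induced on $S$, let $H$ consist of the $\lfloor n/2^{10}\rfloor$ vertices of largest degree. If $H$ is nonempty, cover $S$ by $2^{11}$ sets of size $|H|$. The union of $H$ with one of these sets has at most $2^{-9}n$ vertices. By the choice of $S$, it spans at most $2^{-9\gamma}K_0\le2^{-12}K_0$ edges. Hence at most $K_0/2$ edges meet $H$.

Every vertex outside $H$ has degree at most
$$\frac{2K_0}{|H|+1}\le\frac{2^{11}K_0}{n}\le2^{11}\sqrt{K_0}.$$
Deleting $H$ and taking a maximum cut leaves a bipartite graph with at least $K_0/4$ edges and this degree bound.

Sample its vertices with probability $K_0^{-1/2}$, and let $\xi$ count the surviving edges. Then $\eta=\mathbb E\xi\in[1/4,1]$. Counting disjoint, equal and adjacent pairs of edges gives
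$$\mathbb E\xi^2\le\eta^2+\eta+2^{12}\eta.$$
By the Cauchy-Schwarz inequality, $\Pr\{\xi>0\}\ge\eta^2/\mathbb E\xi^2\ge2^{-15}$.

Take $A=\mathbb F$ and $\alpha_c=\mathbb F$ at every vertex of this subgraph. By (4), the choices $h=1$ and $x=2^{15}K_0^{-1/2}<1$ give a spanning triple. The product of the two side sizes is at most $n^2/4$, so $J\le2^{28}n^2/K_0$. Since $1+\omega/2=2/\gamma$,
$$Jx^\omega\le2^{43}\Big(\frac{n^\gamma}{K_0}\Big)^{2/\gamma}\le2^{43}\frac{C^\gamma}{K}.\qquad∎$$

**Theorem 1.** *Let $r=2$, $N\ge K$, $s=N/M\ge4$ and $4/3\le\gamma<2$. On any topology with $K>2^{30}sC^\gamma$, every linear scheme over any field has*
$$R\ge2^{-39}s^{2\gamma/(4-\gamma)}.$$
*In particular, if $0<\varepsilon\le2/3$ and $K>2^{30}sC^{2-\varepsilon}$, then $R\ge2^{-39}s^{2-2\varepsilon}$.*

*Proof.* If $s<2^{17}$, the claim follows from $R\ge1/2$. Otherwise put
$$k=\big\lfloor(2^{-17}s)^{1/(1+\omega)}\big\rfloor .$$
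Since $1/(1+\omega)=\gamma/(4-\gamma)\le1$, we have
$$2^{-18}s^{\gamma/(4-\gamma)}\le k\le2^{-17}s.$$
It therefore suffices to prove $R>k^2/8$. The hypothesis and $K\le C^2$ give $s<C^{2-\gamma}\le C^\gamma$. Thus $N\ge K>s^2\ge k^2$, as Lemma 3 requires.

Suppose that $R\le k^2/8$. Start with the triple of Lemma 4, and apply Lemma 3 as long as $4kx\le1$. Each application multiplies $x$ by $4k$, so the process stops. It multiplies $Jx^\omega$ by at most
$$2^{15}\frac ks(4k)^\omega\le\frac{2^{17}k^{1+\omega}}{s}\le1 .$$
The final triple has $x>1/(4k)$, and it has $J\ge1/4$ by Lemma 2. Hence
$$\frac{2^{13}}{s}\le\frac1{16k}\le Jx^\omega\le2^{43}\frac{C^\gamma}{K}.$$
This says $K\le2^{30}sC^\gamma$, a contradiction.

For the last statement, take $\gamma=2-\varepsilon$ and use $(4-2\varepsilon)/(2+\varepsilon)\ge2-2\varepsilon$. ∎

Taking $\varepsilon=1/\log s$ and using (1) gives the following.

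**Corollary 1.** *Let $r=2$, $N\ge K$ and $s\ge4$. On every topology with $K>2^{30}sC^{2-1/\log s}$, and over every field, the optimal linear rate lies between $2^{-41}s^2$ and $s^2$.*

*Remark 1.* No attempt has been made to optimize the constants. They do not depend on the topology, the field or the subpacketization.

*Remark 2.* Theorem 1 also gives a bound for $r\ge3$. Suppose $K>2^{30}sC^{r-2+\gamma}$ and $s\ge4(r-1)$. Some $r-2$ caches are shared by at least $K/C^{r-2}$ users. Copying their contents into every other cache gives a two-access scheme for these users. Hence $R\ge2^{-39}(s/(r-1))^{2\gamma/(4-\gamma)}$.

### C. Arbitrary access degree

We now reach the exponent $r$ on specially constructed topologies. The caches are divided into parts $\mathcal C_1,\dots,\mathcal C_r$, and each user reads one cache from each part. A coloring $\varphi:\mathcal C\to[k]$ then gives each user a color $\varphi(U)\in[k]^r$.

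**Lemma 5.** *Let $k^r\le N$, let $\varphi$ be such a coloring, and let $\alpha$ be an arrangement in a space $A$ of dimension $h$. For $\mathbf i\in[k]^r$, put $A_{\mathbf i}=\sum_{U:\varphi(U)=\mathbf i}\alpha_U$. Every linear scheme over the field of $\alpha$ satisfies*
$$Rh\ge\sum_{\mathbf i}\dim A_{\mathbf i}-\frac{2k^r}{s}\|\alpha\|_{\mathcal C}.$$

*Proof.* Apply Lemma 1 with $\nu=k^r$, and let user $U$ demand $W_{\varphi(U)}$. Tensor (2) with $\alpha_U$ and sum over the users. This gives
$$\bigoplus_{\mathbf i}W_{\mathbf i}\otimes A_{\mathbf i}\subseteq X\otimes A+\sum_cZ_c\otimes\alpha_c .$$
Compare dimensions and divide by $w$. ∎

For $a\in\mathbb F_q^m$, let $v(a)=(1,a_1)\otimes\dots\otimes(1,a_m)$. This is the vector of all multilinear monomials evaluated at $a$.

**Lemma 6.** *Let $\lambda$ be a positive integer. A subspace $L$ of dimension at most $2^\lambda$ contains $v(a)$ for at most $(2mq)^\lambda$ points $a\in\mathbb F_q^m$.*

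*Proof.* For a prefix $(a_1,\dots,a_i)$, define
$$L(a_1,\dots,a_i)=\{z:(1,a_1)\otimes\dots\otimes(1,a_i)\otimes z\in L\}.$$
Two different values of the next coordinate give linearly independent vectors $(1,a_{i+1})$. So the dimensions for two different extensions of a prefix sum to at most the dimension for the prefix. In particular, dimensions never increase, and at most one extension retains more than half of the dimension.

If $v(a)\in L$, the final dimension is 1. Thus the dimension falls by a factor of at least two at no more than $\lambda$ coordinates. The positions and values of these coordinates determine $a$. There are at most $(1+mq)^\lambda$ choices for them. ∎

*Construction.* Fix $r\ge2$ and a prime $p$, and let $s$ be large. Choose a power $q$ of $p$ with $2s^r\le q\le s^{r+1}$. Set
$$\lambda=\lceil\log s\rceil,\quad m=4r\lambda^2,\quad D=\Big\lceil\frac q{2m}\Big\rceil,\quad n_0=8rD^m,\quad k=\Big\lfloor\frac{s}{192r^2m^2}\Big\rfloor .$$

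Each part has $k$ color classes. A class has $n_0$ caches in parts $1,\dots,r-1$, and $qn_0$ caches in part $r$. Make the following choices independently and uniformly:

- a label $a_c\in\mathbb F_q^m$ for every cache $c$;
- an additional label $y_c\in\mathbb F_q$ for every $c\in\mathcal C_r$;
- a multilinear polynomial $f$ in $mr$ variables over $\mathbb F_q$.

The users are the tuples $(c_1,\dots,c_r)\in\mathcal C_1\times\dots\times\mathcal C_r$ satisfying
$$f(a_{c_1},\dots,a_{c_r})=y_{c_r}. \tag{8}$$

**Theorem 2.** *For every $r\ge2$ there are constants $b_r,b_r'>0$ with the following property. For every prime $p$ and every $s\ge s_0(r,p)$, there is a topology of access degree $r$ such that, whenever $N\ge K$ and $M=N/s$,*
$$R_{\rm cut}\le b_r\,s\log^{r+3}s,$$
*while every linear scheme over a field of characteristic $p$ has*
$$R\ge b_r'\,\frac{s^r}{\log^{4r}s}.$$

*Proof.* We show that the construction succeeds with positive probability. All $o(1)$ terms refer to $s\to\infty$.

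Let $u(a)\in\mathbb F_q^{D^m}$ list the values at $a$ of all monomials of degree less than $D$ in each variable. For a user $U=(c_1,\dots,c_r)$, put
$$u_U=u(a_{c_1})\otimes\dots\otimes u(a_{c_r}).$$
These vectors lie in a space of dimension $h=D^{mr}$. Let $\alpha_c$ be the span of the $u_U$ with $c\in U$, so that $u_U\in\alpha_U$. The algebraically closed field of the scheme contains $\mathbb F_q$, and we extend scalars to it.

*Step 1: the spaces $A_{\mathbf i}$ are large.* A nonzero polynomial of degree less than $D$ in each of $m$ variables has total degree at most $m(D-1)\le q/2$. By the Schwartz-Zippel lemma, it vanishes at no more than half of $\mathbb F_q^m$. Hence, for uniform $a$, the vector $u(a)$ lies outside any given proper subspace with probability at least $1/2$.

The expected number of labels needed to span $\mathbb F_q^{D^m}$ is therefore at most $2D^m$. By Markov's inequality, a class in one of the first $r-1$ parts fails to span with probability at most $2D^m/n_0=1/(4r)$.

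Fix a color $\mathbf i$. Condition on $f$ and on the labels of the first $r-1$ parts. If the $r-1$ relevant classes all span, choose a basis in each. Fix a tuple of basis caches, one from each class.

A cache $c$ of the relevant class in part $r$ completes this tuple to a user with probability $1/q$, independently of $a_c$. The expected number of caches needed for the completing ones to span $\mathbb F_q^{D^m}$ is thus at most $2qD^m$. They fail to span with probability at most $1/(4r)$.

Each successful tuple contributes $D^m$ dimensions, and the contributions of different tuples are linearly independent. So the span of the $u_U$ of color $\mathbf i$ has expected codimension at most $h/4$. By Markov's inequality, with probability at least $1/2$ these spans have total dimension at least $k^rh/2$. In that case
$$\sum_{\mathbf i}\dim A_{\mathbf i}\ge k^rh/2\qquad\text{and}\qquad K\ge k^rh/2\ge k^r. \tag{9}$$

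*Step 2: the spaces $\alpha_c$ are small.* Each part has at most $C_0=kqn_0\le8rsq(q/2)^m$ caches. For large $s$, we have $8rsq(2mq)^\lambda\le2^{(r+2)\lambda^2}\le2^{m/2}$. Consequently,
$$C_0(2mq)^\lambda q^{-m}\le2^{-m/2},\qquad C_0+1\le q^m\le2^{(r+1)\lambda m}. \tag{10}$$

Put $m'=m(r-1)$. For $c$ in the first $r-1$ parts, one tensor factor is fixed, so $\dim\alpha_c\le D^{m'}$.

For $c\in\mathcal C_r$, the polynomial $g_c=f(\cdot,a_c)-y_c$ is a uniform multilinear polynomial in $m'$ variables. Some $g_c$ is zero with probability at most $C_0q^{-2^{m'}}=o(1)$. Suppose none is zero.

By (8), the product of $g_c$ with any polynomial of degree less than $D-1$ in each variable vanishes at all users of $c$. These products form a space of dimension $(D-1)^{m'}$. Hence
$$\dim\alpha_c\le D^{m'}-(D-1)^{m'}\le m'D^{m'-1}.$$
Using $q/D\le2m$, we obtain
$$\|\alpha\|_{\mathcal C}\le8r(r-1)kh\Big(1+\frac{mq}D\Big)\le24r^2m^2kh\le\frac{sh}8 .$$
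Together with (9) and Lemma 5, this gives $R\ge k^r/4$. This is the claimed lower bound.

*Step 3: small sets of caches are nearly independent.* Call a set of caches in one part *independent* if its vectors $v(a_c)$ are linearly independent. Put $B=2(r+2)\lambda$.

Fix $i$ caches in one part, where $1\le i\le s$. By Lemma 6 and (10), the probability that $Bi$ further caches of that part have their vectors in the span of these $i$ is at most $2^{-mBi/2}$. There are at most $r2^{(r+1)\lambda mi}$ choices of the $i$ caches. So this happens for some choice with probability at most
$$r\sum_{i\ge1}2^{-\lambda mi}=o(1).$$
Otherwise, every set $T$ of at most $s$ caches in one part satisfies $|T|\le(B+1)\operatorname{rank}(T)$.

Edmonds' theorem [15] states that a finite family of vectors can be partitioned into $b$ independent sets if every subfamily $T$ has $|T|\le b\operatorname{rank}(T)$. Thus any set of at most $s$ caches in one part is a union of $B+1$ independent sets.

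*Step 4: the cut-set bound is small.* Condition on all the labels. Let $T_i\subseteq\mathcal C_i$, for $i\in[r]$, be independent sets of size at most $j=\lfloor s\rfloor$. The tensors $v(a_{c_1})\otimes\dots\otimes v(a_{c_r})$ with $c_i\in T_i$ are linearly independent. The corresponding values of $f$ are therefore independent and uniform.

It follows that $T_1\times\dots\times T_r$ contains at least $\ell$ users with probability at most $(s^r/q)^\ell\le2^{-\ell}$. By (10), there are at most $2^{r(r+1)\lambda mj}$ choices of these sets. Take $\ell=r(r+2)\lambda mj$. With probability $1-o(1)$, every such product then contains fewer than $\ell$ users.

Step 3 and (3) now give
$$R_{\rm cut}\le e(s)\le(B+1)^r\,r(r+2)\lambda ms\le b_r\,s\log^{r+3}s .$$
The events required in the four steps hold together with probability at least $1/2-o(1)$. ∎

### D. Examples

*Example 1 (users leaving).* Start from the topology of [3] with $r=2$, fix $s\ge4$, and let $C$ grow. Let any set of users leave, provided that $C^{2-o(1)}$ remain. For all large $C$, Corollary 1 shows that the optimal linear rate is still of order $s^2$. This holds even if the departures are known before placement and are chosen to make the rate small.

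*Example 2 (random topologies).* Fix $s\ge4$ and $0<\varepsilon\le2/3$. Put a user on each pair of caches independently with probability $C^{-\varepsilon/2}$. With probability tending to one as $C\to\infty$, we have $K\ge C^{2-\varepsilon/2}/4>2^{30}sC^{2-\varepsilon}$, so Theorem 1 applies.

For $j\le C^{\varepsilon/4}$ and $\ell=\lceil5j/\varepsilon\rceil$, the probability that some $j$ caches contain $\ell$ users is at most
$$C^j\binom{\binom j2}{\ell}C^{-\varepsilon\ell/2}\le C^j\big(jC^{-\varepsilon/2}\big)^\ell\le C^{-j/4}.$$
Summing over $j$ shows that, with probability tending to one,
$$e(j)\le5j/\varepsilon\qquad\text{for all }j\le C^{\varepsilon/4}. \tag{11}$$
Thus $R_{\rm cut}\le5s/\varepsilon$, while every linear scheme has $R\ge2^{-39}s^{2-2\varepsilon}$.

## III. Performance Analysis

Table I collects the bounds. The constants in the first two rows are absolute, and those in the last row depend on $r$.

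*Table I. Cut-set bound, new lower bound and achievable rate.*

| Topology | Fields | Cut-set bound | Every linear scheme | MKR scheme |
|---|---|---|---|---|
| Example 2, $r=2$ | all | $O(s/\varepsilon)$ | $\Omega(s^{2-2\varepsilon})$ | $\le s^2$ |
| Example 2, $\varepsilon=1/\log s$ | all | $O(s\log s)$ | $\Omega(s^2)$ | $\le s^2$ |
| Theorem 2, any $r\ge2$ | characteristic $p$ | $O(s\log^{r+3}s)$ | $\Omega(s^r/\log^{4r}s)$ | $\le s^r$ |

### A. Comparison with the MKR scheme [3]

The MKR scheme uses uncoded placement and makes no use of which users are absent. Nevertheless, among the linear schemes considered, it is optimal within a constant in Corollary 1 and within a polylogarithmic factor in Theorem 2.

For $r=2$, Theorem 1 also addresses the question in [4] about better topologies. Suppose a family of topologies has linear rate $O(s^\beta)$ as $s\to\infty$, where $1\le\beta<2$. For every fixed $\gamma$ with $4\beta/(2+\beta)<\gamma<2$, it must eventually satisfy
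$$K\le2^{30}sC^\gamma.$$
When $C$ is large compared with $s$, saving a power of $s$ in the rate therefore costs a power of $C$ in the number of users.

### B. Comparison with the cut-set bound

On any topology, choose $j=\min\{K,\lfloor s/(2r)\rfloor\}$ users. They read at most $s/2$ caches, and (3) with $\ell=\lceil N/j\rceil$ gives $R_{\rm cut}\ge j/4$. The rate $\min\{K,s^r\}$ is always achievable by a linear scheme.

The ratio of the optimal linear rate to the cut-set bound is therefore $O(s^{r-1})$ for fixed $r$. Theorem 2 attains this ratio up to logarithmic factors. For $r=2$, Example 2 attains it up to one logarithm, over all fields at once.

### C. Comparison with the index coding bound [8]

Let $t=C/s$ be an integer. For the MAN placement and an ordering $U_1,\dots,U_K$ of the users, the acyclic bound is
$$R_{\rm IC}=\sum_{i=1}^K\Pr\{\mathcal T\cap(U_1\cup\dots\cup U_i)=\emptyset\},$$
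where $\mathcal T$ is a uniform $t$-subset of the caches.

The set $\mathcal T$ misses $j$ given caches with probability at most $(1-1/s)^j$. Also, at most $e(j)$ of the unions above have size at most $j$. Hence
$$R_{\rm IC}\le\frac1s\sum_{j\ge0}(1-1/s)^je(j).$$

In Example 2, (11) and $e(j)\le j^2$ give $R_{\rm IC}\le5s/\varepsilon+o(1)$ as $C\to\infty$, for every ordering. Graph coloring produces linear schemes. The close agreement observed in [8] for small networks therefore does not extend to all large networks.

## IV. Conclusion

For linear multi-access coded caching, the number of users served by small sets of caches does not determine the rate, even approximately. With two caches per user and $N\ge K$, every topology with nearly $C^2$ users needs a linear rate of nearly $(N/M)^2$. For each access degree $r\ge2$ and each positive characteristic, there are topologies that need a linear rate of nearly $(N/M)^r$ although their cut-set bound is nearly linear in $N/M$.

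Two questions remain open. The first is whether, for $r\ge3$, every topology with $C^{r-o(1)}$ users needs a linear rate of $(N/M)^{r-o(1)}$. The inclusion (7) relies on a decoded vector having only two cache components, so it does not settle this. The second is whether nonlinear schemes can approach the cut-set bound on the topologies of Example 2. If they can, they outperform linear schemes over every field by a polynomial factor in $N/M$.
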